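\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\tR}{\theta^{\mathrm{R}}_k}
\newcommand{\tN}{\theta^{\mathrm{N}}_k}

\title{Sharp Sample Thresholds for Sybil-Proof\\ Information Propagation with Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sponsor with a fixed budget wants the agents of a social network to work on a task and to invite their neighbors. She cannot measure their contributions and sees only $k$ independent samples of the work, such as spot checks or proofs of work. We ask for an anonymous mechanism with two properties on all networks. First, every agent receives in expectation a fixed positive fraction of her proportional share of the budget. Second, no agent gains by shirking, withholding invitations or creating fake identities, provided that she and the agents reached through her hold at most a fraction $\alpha$ of the total contribution. We determine exactly when such a mechanism exists. If the sponsor sees only the referral chains of the samples, the condition is $\alpha<1-1/k$. If she also sees the network, it is $\alpha<1-(2^{1/k}-1)^2$. Thus one sample fails for every $\alpha>0$, while two samples suffice for every $\alpha<1/2$, and for every $\alpha<2\sqrt2-2$ when the network is visible. Below the thresholds, a simple Common Ancestor Mechanism has both properties. Above them, the fraction that any mechanism can guarantee decays at least exponentially in the depth of the network.
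\end{abstract}

\section{Introduction}
Crowdsourcing campaigns and peer-to-peer systems depend on participants to recruit other participants. Under a fixed budget every recruit is also a competitor, so invitations must be rewarded. Rewards for invitations, in turn, attract Sybil attacks, in which an agent invites fake identities of her own.

Zheng, Ge, Li and Zhao~\cite{zheng} observed that the invitation graph alone cannot resolve this conflict, and concluded that the sponsor needs additional information. They use the contribution of each identity, since an attacker can divide her capacity but cannot increase it. Their mechanism is incentive compatible, and it is approximately Sybil-proof under a majority assumption. However, it requires the exact contribution of everyone. A sponsor can often verify only a few pieces of work. In Bitcoin she sees a single one, the proof of work that confirms her transaction, and in that setting Babaioff et al.~\cite{babaioff} proved that Sybil-free propagation cannot be made a dominant strategy.

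In this paper we determine how much information about the contributions is needed. After all agents have acted, the sponsor draws $k$ identities independently, with probabilities proportional to their contributions. A \emph{route mechanism} sees only the chains by which the task reached these identities. A \emph{network mechanism} also sees the invitation graph. We require exact Sybil-proofness for every agent who controls at most a fraction $\alpha$ of the total contribution, counting the agents reached through her. We also require that everyone gets, in expectation, a fixed positive fraction of her proportional share. We prove that an anonymous mechanism with these properties exists if and only if $\alpha$ is strictly below the following threshold.

\begin{center}
\begin{tabular}{llccccc}
\toprule
 & threshold & $k=1$ & $k=2$ & $k=3$ & $k=4$ & $k=8$\\
\midrule
route mechanisms & $1-1/k$ & $0$ & $0.500$ & $0.667$ & $0.750$ & $0.875$\\
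network mechanisms & $1-(2^{1/k}-1)^2$ & $0$ & $0.828$ & $0.932$ & $0.964$ & $0.992$\\
\bottomrule
\end{tabular}
\end{center}

In more detail, our results are as follows.
\begin{itemize}
\item Below the threshold, the Common Ancestor Mechanism has both properties on all directed networks and for all capacities. An agent with positive capacity who controls at most $\alpha$ strictly loses from any deviation that lowers the total contribution (Theorem~\ref{thm:cam}).
\item At the threshold no mechanism has both properties. Above it, the guaranteed fraction is exponentially small in the depth (Theorems~\ref{thm:net} and~\ref{thm:route}). Observing the total contribution does not help (Proposition~\ref{prop:total}).
\item Seeing the network reduces the number of samples from order $1/(1-\alpha)$ to order $1/\sqrt{1-\alpha}$. For $\alpha=0.99$ it falls from $101$ to $8$. Away from the threshold, we also find the best guaranteed fraction up to absolute constants (Theorem~\ref{thm:main}).
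\end{itemize}

\textbf{Related work.} Shi et al.~\cite{shi} studied propagation under a fixed budget without Sybil attacks. Emek et al.~\cite{emek} and Lv and Moscibroda~\cite{lv} studied Sybil attacks when the budget grows with the network. The closest construction to ours is the Pachira lottery tree of Douceur and Moscibroda~\cite{douceur} (see also~\cite{zhaoma}). For a convex function $\pi$, it gives each agent $\pi$ of her subtree's share, minus the same quantity for each of her children. The expected rewards of our network mechanism have this form, and our proportionality requirement is also theirs. Pachira needs all contributions. Its solicitation guarantee compares a newcomer who joins one's own subtree with a newcomer who joins elsewhere, whereas our agents can keep a newcomer out altogether. Dominators were used against Sybil attacks in diffusion auctions by Chen et al.~\cite{chendeng}. The link between $k$ samples and polynomials of degree $k$ is classical~\cite{halmos}.

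Transaction propagation corresponds to route mechanisms with $k=1$. Babaioff et al.~\cite{babaioff} obtained an expected payment of at most three times the base fee, under iterated removal of dominated strategies, on forests of complete $d$-ary trees with equal capacities. They asked about other networks and unequal capacities. Chen and Li~\cite{chenli} obtained equilibria on such trees and on a class of networks close to them. Ersoy et al.~\cite{ersoy} allowed unequal capacities. They proved an impossibility result for $1$-connected networks, and for $2$-connected networks they gave a rule in which the winner's share decreases geometrically with her depth. In our model, exponential decay is unavoidable for a one-sample rule that must work on all networks, and a second sample removes it (Corollary~\ref{cor:two}). Two consecutive miners also share fees in Bitcoin-NG~\cite{ng}, for a different purpose.

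Section~\ref{sec:model} gives the model. Section~\ref{sec:mech} presents the mechanism with an example, and Section~\ref{sec:prop} proves its properties. Section~\ref{sec:disc} proves the matching impossibility results and examines the assumptions. Section~\ref{sec:conc} concludes.

\section{The Model}\label{sec:model}
As in~\cite{zheng}, a sponsor $s$ has a budget $B$, and each agent privately knows her capacity and the set of agents she can invite. Only agents who can be reached from $s$ through reported invitations are active. We work directly with the active network that a report profile produces.

\begin{definition}
An \textbf{instance} $I$ consists of a finite directed graph $G$ in which every vertex is reachable from $s$, and a contribution $c_i\ge0$ for each vertex $i\ne s$, with total $C=\sum_i c_i>0$. Every edge has a positive delay, and every vertex has a unique fastest path from $s$, called its \textbf{route}. The \textbf{depth} of $I$ is the largest number of edges in a route.
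\end{definition}

The route of an agent is the chain by which she first hears of the task, and the routes form a tree. Delays serve only to select these chains. Once the instance is fixed, samples $X_1,\dots,X_k$ are drawn independently with $\Pr[X_j=i]=c_i/C$.

\begin{definition}
A \textbf{$k$-sample route mechanism} sees the routes of $X_1,\dots,X_k$. A \textbf{$k$-sample network mechanism} also sees the graph $G$. Neither sees contributions or delays. A mechanism pays rewards to the identities that it sees. The rewards are nonnegative (\textbf{individual rationality}) and sum to at most $B$ (\textbf{budget feasibility}). Renaming the identities renames their rewards (\textbf{anonymity}).
\end{definition}

Agents maximize their expected reward, denoted by $U_i(I)$. A randomized mechanism can be replaced by its expectation over its own coins. Since $U_i$ is continuous in the contributions, it makes no difference whether zero contributions are allowed.

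A mechanism that pays nothing cannot be manipulated, so we need a guarantee for those who do the work. We use the one from~\cite{douceur}.

\begin{definition}
A mechanism is \textbf{$\varphi$-proportional} if $U_i(I)\ge\varphi Bc_i/C$ for all instances $I$ and all agents $i$.
\end{definition}

Next we describe the deviations. Agent $i$ is truthful in $I$. The rest of $I$ is arbitrary, so it may include the misreports and fake identities of other agents.

\begin{definition}
An \textbf{attack} by agent $i$ turns $I$ into an instance $I'$ by replacing $i$ with a finite set $\nu$ of identities, where
\begin{itemize}
\item the contributions of $\nu$ sum to at most $c_i$, and the edges inside $\nu$ are arbitrary;
\item each edge $(p,i)$ is replaced by any set of edges from $p$ to $\nu$, and each edge $(i,q)$ by any set of edges from $\nu$ to $q$, none of them faster than the edge it replaces.
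\end{itemize}
Vertices that are not reachable from $s$ are then removed.
\end{definition}

Attacks include contributing less, withholding or delaying invitations, and both the Sybil attacks and the parallel Sybil attacks of~\cite{zheng}. If we replace the members of $\nu$ by $i$ along a path of $I'$, we obtain a walk of $I$ that is at least as fast. We call this walk the \emph{projection} of the path.

A vertex $i$ \emph{dominates} a vertex $v$ if every path from $s$ to $v$ contains $i$. Domination is the ancestor relation of a tree rooted at $s$, called the \emph{dominator tree}.

\begin{definition}
For a network mechanism, let $D(i)$ be the set of vertices that $i$ dominates. For a route mechanism, let $D(i)$ be the set of vertices whose route contains $i$. In both cases $i\in D(i)$, and agent $i$ \textbf{controls} the share $a_i=\sum_{v\in D(i)}c_v/C$.
\end{definition}

The two notions agree when $G$ is a tree.

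\begin{definition}
A mechanism is \textbf{Sybil-proof up to share $\alpha$}, written $\SP(\alpha)$, if
\begin{equation}\label{eq:sp}
\sum_{v\in\nu}U_v(I')\le U_i(I)
\end{equation}
for all instances $I$, all agents $i$ with $a_i\le\alpha$, and all attacks by $i$. It is \textbf{strictly} $\SP(\alpha)$ if, in addition, \eqref{eq:sp} is strict whenever $c_i>0$ and $I'$ has a smaller total contribution than $I$.
\end{definition}

This property includes incentive compatibility for the agents it covers. If nobody controls more than $\alpha$, truthful behavior is a Nash equilibrium. The condition $a_i\le\alpha$ is our majority assumption. It differs from the one in~\cite{zheng}, which bounds an agent's own capacity relative to her layer and the earlier layers. Proposition~\ref{prop:one} shows that some such condition is necessary.

Unless stated otherwise, $0<\alpha<1$. In the proofs we normalize $B=1$. We write
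\[
\tR=1-\frac1k,\qquad \tN=1-\bigl(2^{1/k}-1\bigr)^2 ,
\]
and $\theta_k$ means $\tR$ for route mechanisms and $\tN$ for network mechanisms. Since $2^{1/k}-1\le1/k$, we have $\tN\ge\tR$.

\section{Common Ancestor Mechanism}\label{sec:mech}
The \emph{Common Ancestor Mechanism} (CAM) divides the budget into $k$ prizes. The $j$-th prize goes to a common ancestor of the first $j$ samples, as specified in Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{Common Ancestor Mechanism}\label{alg}
\KwIn{samples $X_1,\dots,X_k$, a budget $B$, and weights $w_1,\dots,w_k\ge0$ with sum $1$}
\For{$j=1,\dots,k$}{
\textit{\textbf{Network version}}: pay $w_jB$ to the lowest common ancestor of $X_1,\dots,X_j$ in the dominator tree, unless it is $s$\;
\textit{\textbf{Route version}}: if one of the identities $X_1,\dots,X_j$ lies on the routes of all of them, pay $w_jB$ to that identity\;
}
\KwOut{the total prize of each identity}
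\end{algorithm}

The first prize always goes to $X_1$, so it pays for work. The later prizes pay for invitations, because an agent is more likely to win them when many samples fall among her recruits. Each prize has at most one winner, so a chain of fake identities only divides prizes that its owner would have won anyway. We describe the weights by the polynomial
\[
\pi(x)=\sum_{j=1}^k w_jx^j ,
\]
which is strictly increasing on $[0,1]$ and has $\pi(0)=0$.

\subsection{An Example of CAM}
Consider the route version with $k=2$, $B=100$ and prizes $40$ and $60$. The sponsor invites agents $1$, $2$ and $3$, whose capacities are $10$, $20$ and $20$. Agent $1$ can invite agent $4$, whose capacity is $10$.
\begin{itemize}
\item If agent $1$ is truthful, she expects $40\cdot\frac16+60\bigl(\frac19-\frac1{36}\bigr)\approx11.67$.
\item If she does not invite agent $4$, her chance of the first prize rises. Her total nevertheless falls to $40\cdot\frac15+60\cdot\frac1{25}=10.4$.
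\item If she divides her capacity along a chain of identities and the last of them invites agent $4$, her total stays at $11.67$.
\item If she moves all her capacity to a fake sibling of agent $4$, she expects $40\cdot\frac16+60\cdot\frac1{36}\approx8.33$.
\end{itemize}

\section{Properties of CAM}\label{sec:prop}
We begin with the properties that hold for all weights.

\begin{theorem}\label{thm:basic}
CAM is anonymous, individually rational, budget feasible and $w_1$-proportional. If $z_1,\dots,z_m$ are the children of $i$ in the dominator tree, then
\[
U_i=\pi(a_i)-\sum_{l=1}^m\pi(a_{z_l})\quad\text{(network version)},\qquad
U_i=\pi(a_i)-\pi\Bigl(a_i-\frac{c_i}{C}\Bigr)\quad\text{(route version)}.
\]
\end{theorem}

\begin{proof}
The rule does not use names, each prize is paid at most once, and $i$ wins the first prize with probability $c_i/C$. In the network version, $i$ wins prize $j$ exactly when the first $j$ samples all lie in $D(i)$ but do not all lie in one set $D(z_l)$. In the route version, she wins it exactly when they all lie in $D(i)$ but do not all lie in $D(i)\setminus\{i\}$. Summing over $j$ gives the formulas.
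\end{proof}

The next two lemmas reduce Sybil-proofness to conditions on $\pi$. In terms of $g(t)=\pi(1-e^{-t})$, the first asks that $g$ be superadditive and the second asks that $g$ be convex. This difference is the source of the two thresholds.

\begin{lemma}\label{lem:net}
The network version of CAM is strictly $\SP(\alpha)$ if
\begin{equation}\label{eq:super}
\pi(x+y-xy)>\pi(x)+\pi(y)\qquad\text{for all }x,y\in(0,1)\text{ with }x+y-xy\le\alpha .
\end{equation}
\end{lemma}

\begin{proof}
Fix an agent $i$ with $a_i\le\alpha$ and an attack by her. Let $z_1,\dots,z_m$ be her children in the dominator tree of $I$. Let $T_l=D(z_l)$, and let $d_l$ be its total contribution. Let $O>0$ be the total contribution outside $D(i)$.

A vertex outside $D(i)$ has a path from $s$ that avoids $i$. It therefore stays active in $I'$, and no member of $\nu$ dominates it.

Now let $v\in T_l$. A simple path from $s$ to $v$ in $I$ meets $i$ before $z_l$, so its part from $z_l$ to $v$ avoids $i$. Hence $v$ is active in $I'$ if $z_l$ is. Moreover, every walk from $i$ to $v$ in $I$ contains $z_l$, because $i$ can be reached from $s$ without $z_l$. By projection, every simple path from $s$ to $v$ in $I'$ meets $\nu$, and it contains $z_l$ after its last member of $\nu$. It follows that $T_l$ is either wholly active or wholly inactive in $I'$. It also follows that if the first $j$ samples all lie in $T_l$, then $z_l$ is a common dominator of them, and it is lower than any common dominator in $\nu$.

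So $\nu$ wins prize $j$ only if the first $j$ samples all lie in $\nu\cup T_1\cup\dots\cup T_m$ but do not all lie in one $T_l$. Let $J$ index the sets $T_l$ that stay active, and let $c'\le c_i$ be the active contribution of $\nu$. The attack earns at most
\[
F(c',J)=\pi\Bigl(\frac{S}{O+S}\Bigr)-\sum_{l\in J}\pi\Bigl(\frac{d_l}{O+S}\Bigr),\qquad S=c'+\sum_{l\in J}d_l .
\]
By Theorem~\ref{thm:basic}, the truthful reward is $F(c_i,\{1,\dots,m\})$.

The function $F$ is strictly increasing in $c'$, so we may raise $c'$ to $c_i$. For $l\notin J$, put $x=d_l/(O+S+d_l)$ and $y=S/(O+S)$. Then $x+y-xy=(S+d_l)/(O+S+d_l)\le a_i\le\alpha$. Adding $l$ to $J$ does not increase any term that was already subtracted. Hence
\[
F(c_i,J\cup\{l\})-F(c_i,J)\ge\pi(x+y-xy)-\pi(x)-\pi(y)\ge0 ,
\]
and the last inequality is strict if $c_i>0$ and $d_l>0$. Adding the missing indices one at a time proves~\eqref{eq:sp}. If the total contribution falls, then $c'<c_i$ or some missing $d_l$ is positive, which gives strictness.
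\end{proof}

\begin{lemma}\label{lem:route}
The route version of CAM is strictly $\SP(\alpha)$ if $(1-x)\pi'(x)$ is strictly increasing on $[0,\alpha]$.
\end{lemma}

\begin{proof}
Fix an agent $i$ with $a_i\le\alpha$ and an attack by her. Let $d$ be the contribution of $D(i)\setminus\{i\}$, and let $O>0$ be the contribution outside $D(i)$. Every vertex outside $D(i)$ keeps its route in $I'$. Indeed, a path to it through $\nu$ projects to a walk through $i$, and such a walk is strictly slower than its route.

In $I'$, let $c'$ be the contribution of $\nu$, let $d'$ be that of the other vertices whose routes meet $\nu$, and let $O'$ be the rest. We have shown that $c'\le c_i$, $d'\le d$ and $O'\ge O$. The set $\nu$ wins prize $j$ only if the routes of the first $j$ samples all meet $\nu$ and one of these samples lies in $\nu$. With $C'=O'+c'+d'$, the attack therefore earns at most
\[
f(c',d',O')=\sum_{j=1}^k w_j\frac{(c'+d')^j-(d')^j}{(C')^j}=\pi(a)-\pi(x),\qquad a=\frac{c'+d'}{C'},\quad x=\frac{d'}{C'} .
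\]
The truthful reward is $f(c_i,d,O)$. The first expression shows that $f$ is nonincreasing in $O'$, and the second shows that it is strictly increasing in $c'$. So we may set $O'=O$ and $c'=c_i$. Then $x\le a\le\alpha$ for all $d'\le d$, and
\[
\frac{\partial f}{\partial d'}=\frac{(1-a)\pi'(a)-(1-x)\pi'(x)}{C'}\ge0 ,
\]
with strict inequality if $c_i>0$. This proves~\eqref{eq:sp}. If the total contribution falls, then $c'<c_i$ or $d'<d$, which gives strictness.
\end{proof}

The function $-\ln(1-x)=\sum_{j\ge1}x^j/j$ is the borderline case of both lemmas, but it would need infinitely many samples and an infinite budget. We truncate it and enlarge the last prize to make up for the missing terms. Let $H_k=\sum_{j=1}^k1/j$.

\begin{theorem}\label{thm:cam}
Let $k\ge2$ and $\alpha<\theta_k$. Choose the weights of the corresponding version of CAM by
\[
\pi(x)=\frac1{H_k+\lambda}\Bigl(\sum_{j=1}^k\frac{x^j}{j}+\lambda x^k\Bigr),\qquad\lambda=\frac{2}{k(\theta_k-\alpha)} .
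\]
Then CAM is strictly $\SP(\alpha)$ and $\frac1{H_k+\lambda}$-proportional.
\end{theorem}

\begin{proof}
Proportionality follows from Theorem~\ref{thm:basic}. Write $Z=H_k+\lambda$.

\textbf{Part 1: the route version.} We have $Z(1-x)\pi'(x)=1-x^k+\lambda k(x^{k-1}-x^k)$. For $0<x\le\alpha$, its derivative is
\[
kx^{k-2}\bigl(\lambda k(\tR-x)-x\bigr)\ge kx^{k-2}(2-x)>0 .
\]
So Lemma~\ref{lem:route} applies.

\textbf{Part 2: the network version.} Let $x,y\in(0,1)$ with $a=x+y-xy\le\alpha$, and put $\Delta_j=a^j-x^j-y^j$. Taking logarithms in $1-a=(1-x)(1-y)$ gives $\sum_{j\ge1}\Delta_j/j=0$. Hence
\begin{equation}\label{eq:tail}
Z\bigl(\pi(a)-\pi(x)-\pi(y)\bigr)=\lambda\Delta_k-\sum_{j>k}\frac{\Delta_j}{j}.
\end{equation}
Let $u=x/a$ and $v=y/a$, which lie in $(0,1)$, and let $Q=(1-u^k)(1-v^k)>0$. The positive numbers $p=1/u-1$ and $q=1/v-1$ satisfy
\[
pq=\frac{(a-x)(a-y)}{xy}=(1-x)(1-y)\ge1-\alpha .
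\]
By the Cauchy--Schwarz inequality,
\[
\frac{Q}{u^kv^k}=\Bigl(\sum_{j=1}^k\binom kjp^j\Bigr)\Bigl(\sum_{j=1}^k\binom kjq^j\Bigr)\ge\Bigl(\bigl(1+\sqrt{1-\alpha}\bigr)^k-1\Bigr)^2\ge\frac{1-\alpha}{1-\tN}.
\]
The last step holds because $((1+t)^k-1)/t$ is increasing in $t>0$ and its numerator equals $1$ at $t=\sqrt{1-\tN}$. Therefore
\[
1-u^k-v^k=Q-u^kv^k\ge Q\,\frac{\tN-\alpha}{1-\alpha}>0,\qquad\text{and so}\qquad\lambda\Delta_k\ge\frac{2Qa^k}{k(1-\alpha)} .
\]
Since $u^k+v^k<1$, we may assume by symmetry that $v^k<1/2$. For $j>k$, Bernoulli's inequality gives
\[
1-u^j-v^j\le1-u^j\le\frac jk(1-u^k)\le\frac{2j}{k}Q .
\]
Consequently
\[
\sum_{j>k}\frac{\Delta_j}{j}\le\frac{2Q}{k}\cdot\frac{a^{k+1}}{1-a}<\frac{2Qa^k}{k(1-\alpha)} .
\]
Thus \eqref{eq:tail} is positive, and Lemma~\ref{lem:net} applies.
\end{proof}

With two samples and an honest majority, there is a particularly cheap rule.

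\begin{corollary}\label{cor:two}
Let $\alpha<1/2$ and $\mu=1/(2-4\alpha)$. Pay a fee of $1$ to $X_1$. If one of the identities $X_1,X_2$ lies on both routes, pay it a bonus of $\mu$. This route mechanism, with budget $1+\mu$, is strictly $\SP(\alpha)$. If no agent controls more than $\alpha$, its expected total payment is at most $1+\alpha\mu$.
\end{corollary}

\begin{proof}
Here $\pi(x)$ is proportional to $x+\mu x^2$. The derivative of $(1-x)(1+2\mu x)$ is $\frac{1-2x}{1-2\alpha}-1$, which is positive for $x<\alpha$. So Lemma~\ref{lem:route} applies. The bonus is paid only if the route of $X_2$ contains the first agent on the route of $X_1$, and this has probability at most $\alpha$.
\end{proof}

For example, take a forest of $t\ge3$ trees of equal total capacity, with arbitrary shapes and arbitrary individual capacities. Truthful behavior is an equilibrium, and the expected payment is at most $1+1/(2t-4)$. The forests of~\cite{babaioff} are a special case.

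\section{Discussion}\label{sec:disc}
We now show that no mechanism improves on the thresholds of CAM. In the constructions for Theorems~\ref{thm:net} and~\ref{thm:route}, the sponsor has $\lceil1/\alpha\rceil$ children who are leaves with equal contributions. We call them \emph{outsiders}. In these constructions no agent controls more than $\alpha$, and no parallel attack is used. We write $b_j(x)=\binom kjx^j(1-x)^{k-j}$.

\subsection{Impossibility for Network Mechanisms}
The argument compares two deviations. An agent must not gain by keeping her child out. She must also not gain by posing as both herself and her child.

\begin{theorem}\label{thm:net}
Consider a $k$-sample mechanism of either kind that is $\SP(\alpha)$, and let $\tau=1/(1+\sqrt{1-\alpha})$.
\begin{enumerate}
\item[(a)] If it is $\varphi$-proportional on instances of depth at most $h$, then $\varphi\le(\tau^{-k}-1)^{h-1}/\alpha$. The base $\tau^{-k}-1$ is less than $1$ exactly when $\alpha>\tN$.
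\item[(b)] If it is $\varphi$-proportional, $k\ge2$ and $\alpha\le\tN$, then
\[
\varphi\le\frac{1-2\tau^k}{2\alpha(1-\alpha)^{k-1}(\tau-\tau^k)} .
\]
This bound is $0$ at $\alpha=\tN$.
\item[(c)] If it is $\varphi$-proportional, then $\varphi\le\min\bigl\{1,\ k(1-\alpha),\ 1/\ln\frac1{1-\alpha}\bigr\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $G_h$ be the tree formed by the outsiders and a path $s\to v_1\to\dots\to v_h$, with unit delays. Let $P_i(j)\in[0,1]$ be the expected reward of $v_i$ in $G_h$, given that $j$ samples hit $v_i$ and the other $k-j$ hit outsiders. This number does not depend on the contributions. If $v_i$ holds a share $x$ and the outsiders hold the rest, she expects
\[
R_i(x)=\sum_{j=0}^kP_i(j)\,b_j(x).
\]

\textbf{The basic inequality.} Fix $i<h$ and $u\in(0,1)$. Let $I_u$ be the instance on $G_h$ in which $v_i$ contributes $\alpha(1-u)$, $v_{i+1}$ contributes $\alpha u$, the outsiders contribute $1-\alpha$ in total, and all other agents contribute nothing. We make three observations.
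\begin{itemize}
\item In $I_u$, agent $v_i$ can drop her child and replace the rest of the path by fake identities that contribute nothing. The graph is again a copy of $G_h$, and her share becomes $y=\alpha(1-u)/(1-\alpha u)$. Hence $U_{v_i}(I_u)\ge R_i(y)$.
\item Counting only the outcomes in which no sample hits $v_i$ gives $U_{v_{i+1}}(I_u)\ge\sum_jP_{i+1}(j)\,b_j(\alpha)\,u^j$.
\item Suppose that $v_i$ holds all of $\alpha$. She can produce a copy of $I_u$ by replacing the rest of the path with fake identities and moving $\alpha u$ to the first of them. Hence $U_{v_i}(I_u)+U_{v_{i+1}}(I_u)\le R_i(\alpha)$.
\end{itemize}
Together these give
\begin{equation}\label{eq:key}
R_i\Bigl(\frac{\alpha(1-u)}{1-\alpha u}\Bigr)+\sum_jP_{i+1}(j)\,b_j(\alpha)\,u^j\le R_i(\alpha).
\end{equation}
For $u=\tau$ we have $\alpha\tau=1-\sqrt{1-\alpha}$ and $1-\tau=\tau\sqrt{1-\alpha}$, so $y=\alpha\tau$. Since $b_j(\alpha\tau)\ge\tau^jb_j(\alpha)$, we obtain
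\begin{equation}\label{eq:sym}
\sum_j\bigl(P_i(j)+P_{i+1}(j)\bigr)\,b_j(\alpha)\,\tau^j\le R_i(\alpha).
\end{equation}

\textbf{Part (a).} As $\tau^j\ge\tau^k$, inequality~\eqref{eq:sym} gives $R_{i+1}(\alpha)\le(\tau^{-k}-1)R_i(\alpha)$. The bound follows from $R_1(\alpha)\le1$ and $R_h(\alpha)\ge\varphi\alpha$. Finally, $\tau^{-k}<2$ is equivalent to $\sqrt{1-\alpha}<2^{1/k}-1$.

\textbf{Part (b).} The averages $\frac1h\sum_{i<h}P_i(j)$ and $\frac1h\sum_{i<h}P_{i+1}(j)$ differ by at most $1/h$. Along a subsequence of $h\to\infty$, both converge to the same limit $P(j)\in[0,1]$ for every $j$. Let $R(x)=\sum_jP(j)b_j(x)$. Inequalities~\eqref{eq:key} and~\eqref{eq:sym} are linear, so they hold with $P$ in place of $P_i$ and $P_{i+1}$, and with $R$ in place of $R_i$. Likewise $R(x)\ge\varphi x$ for $0<x\le\alpha$.

The numbers $P_i(0)$ are all conditioned on the same event, so $\sum_iP_i(0)\le1$ and $P(0)=0$. Letting $x\to0$ in $R(x)/x\ge\varphi$ then gives $kP(1)\ge\varphi$. Since $\alpha\le\tN$ means $2\tau^k\le1$, the limit of~\eqref{eq:sym} yields
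\[
2\sum_jP(j)\,b_j(\alpha)\,(\tau^j-\tau^k)\le(1-2\tau^k)R(\alpha)\le1-2\tau^k .
\]
All terms on the left are nonnegative, and the term $j=1$ gives the claim.

\textbf{Part (c).} Summing the proportionality guarantee over all agents gives $\varphi\le1$. The limit $P$ exists for all $k$ and $\alpha$, and the limit of~\eqref{eq:key} gives
\[
\varphi\,\frac{\alpha(1-u)}{1-\alpha u}\le\sum_jP(j)\,b_j(\alpha)(1-u^j)\le(1-u)\sum_jj\,b_j(\alpha)=(1-u)k\alpha .
\]
Letting $u\to1$ shows that $\varphi\le k(1-\alpha)$. For the last bound, let every $v_i$ contribute $\alpha/h$ and let the outsiders contribute $1-\alpha$. By dropping her child, if she has one, $v_i$ secures $\varphi\frac{\alpha/h}{1-\alpha+i\alpha/h}$. So her truthful reward is at least this large. These rewards sum to at most $1$, and letting $h\to\infty$ gives $\varphi\ln\frac1{1-\alpha}\le1$.
\end{proof}

\subsection{Impossibility for Route Mechanisms}
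When the network is hidden, an agent may be able to shed part of her recruits without changing the shape of any route. Her reward must then be monotone in their contribution, which is a stronger constraint.

\begin{theorem}\label{thm:route}
Consider a $k$-sample route mechanism that is $\SP(\alpha)$.
\begin{enumerate}
\item[(a)] Let $\alpha>\tR$ and $\delta=(\alpha-\tR)/2$. If the mechanism is $\varphi$-proportional on instances of depth at most $h+1$, where $h\ge2$, then $\varphi\le(1-k\delta^{k+1})^{h-1}/\alpha$.
\item[(b)] If it is $\varphi$-proportional, $k\ge2$ and $\alpha\le\tR$, then $\varphi\le\dfrac{k(\tR-\alpha)}{\alpha(1-\alpha)^{k-1}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $i<h$. Start from $G_h$ and attach $n$ leaves, called \emph{workers}, to $v_h$. Add a second path from $v_i$ through $h-i$ new vertices, and join its last vertex to $n'\le n$ of the workers. The first edge of this path has delay $2$ and all other edges have delay $1$, so every worker is routed through $v_h$. Agent $v_i$ contributes $c$, the workers contribute $d$ in equal parts, and the outsiders contribute $1-\alpha$. All other agents contribute nothing, and $c+d\le\alpha$.

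Let $p_i(j,l)\in[0,1]$ be the expected reward of $v_i$, given that $j$ samples hit $v_i$, $l$ samples hit distinct workers, and the rest hit outsiders. Let $q(l)$ be the expected total reward of the workers in this event when $j=0$. The mechanism is anonymous and sees only routes, so these numbers do not depend on $n$, $n'$, $c$ or $d$. When $j=0$, what it sees does not depend on $i$ either. Thus
\begin{equation}\label{eq:bud}
q(l)+\sum_{i<h}p_i(0,l)\le1\qquad(0\le l\le k).
\end{equation}
As $n\to\infty$, the probability that two samples hit the same worker vanishes. So the expected reward of $v_i$ tends to
\[
V_i(c,d)=\sum_{j+l\le k}p_i(j,l)\,\beta_{jl}(c,d),\qquad
\beta_{jl}(c,d)=\frac{k!}{j!\,l!\,(k-j-l)!}\cdot\frac{c^jd^l(1-\alpha)^{k-j-l}}{(1-\alpha+c+d)^k}.
\]
If $v_i$ drops $v_{i+1}$, exactly $n'$ workers stay active, and their new routes have the same shape as the old ones. Letting $n\to\infty$ with $n'/n\to d'/d$ gives $V_i(c,d')\le V_i(c,d)$ for all $0<d'<d$. Hence $\partial V_i/\partial d\ge0$. When $c,d>0$ and $c+d=\alpha$, this reads
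\begin{equation}\label{eq:mono}
\sum_{j+l\le k}p_i(j,l)\,\beta_{jl}(c,d)\,(l-kd)\ge0 .
\end{equation}

\textbf{Part (a).} For $1\le i\le h$, define
\[
W_i(x)=\sum_{l=0}^k\Bigl(q(l)+\sum_{i\le i'<h}p_{i'}(0,l)\Bigr)b_l(x).
\]
This is the limiting total reward of $v_i,\dots,v_{h-1}$ and the workers, when the workers hold a share $x$ and the outsiders hold the rest. We have $W_1(\alpha)\le1$ by~\eqref{eq:bud}, and $W_h(\alpha)\ge\varphi\alpha$ by proportionality.

Take $c=\delta$ and $d=\alpha-\delta$, so that $kd=k-1+k\delta$. Then $l-kd\le-k\delta$ for $l<k$, and $l-kd=1-k\delta$ for $l=k$. So for $i<h$, inequality~\eqref{eq:mono} gives
\[
k\delta\,V_i(c,d)\le p_i(0,k)\,d^k\le W_i(\alpha)-W_{i+1}(\alpha).
\]
Agent $v_i$ can also drop both her children, build a fake copy of $v_{i+1},\dots,v_h$ and the workers, and spread $c$ over the fake workers. Their share is $y=c/(1-\alpha+c)$, which lies in $[\delta,\alpha]$. Hence $b_l(y)\ge(y/\alpha)^lb_l(\alpha)\ge\delta^kb_l(\alpha)$ for every $l$, and
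\[
V_i(c,d)\ge W_i(y)\ge\delta^kW_i(\alpha).
\]
The last two displays give $W_{i+1}(\alpha)\le(1-k\delta^{k+1})W_i(\alpha)$, which proves the claim.

\textbf{Part (b).} By~\eqref{eq:bud}, for each $h$ there is an $i<h$ with $\sum_lp_i(0,l)\le(k+1)/(h-1)$. Along a subsequence of $h\to\infty$, the corresponding arrays $p_i$ converge to an array $p$ with entries in $[0,1]$. It satisfies~\eqref{eq:mono}, and $p(0,l)=0$ for all $l$. Proportionality gives $V_i(c,0)\ge\varphi c/(1-\alpha+c)$. Passing to the limit $p$ and letting $c\to0$, we get $kp(1,0)\ge\varphi$.

Now divide~\eqref{eq:mono} for $p$ by $kc$, and let $c\to0$ and $d\to\alpha$. Only the terms with $j=1$ remain, so
\[
\sum_{l=0}^{k-1}p(1,l)\binom{k-1}{l}\alpha^l(1-\alpha)^{k-1-l}\,(l-k\alpha)\ge0 .
\]
The term $l=0$ is at most $-\varphi\alpha(1-\alpha)^{k-1}$. The other terms sum to at most $k-1-k\alpha=k(\tR-\alpha)$. This proves the claim.
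\end{proof}

\subsection{The Thresholds}
For either kind of mechanism, let $\varphi^*_k(\alpha)$ be the supremum of all $\varphi\ge0$ for which some $k$-sample mechanism of that kind is $\SP(\alpha)$ and $\varphi$-proportional.

\begin{theorem}\label{thm:main}
Let $k\ge1$ and $0<\alpha<1$. The following hold for route mechanisms and for network mechanisms.
\begin{enumerate}
\item[(a)] $\varphi^*_k(\alpha)>0$ if and only if $\alpha<\theta_k$.
\item[(b)] For fixed $k\ge2$, $\varphi^*_k(\alpha)=\Theta(\theta_k-\alpha)$ as $\alpha$ increases to $\theta_k$.
\item[(c)] If $1-\alpha\ge2(1-\theta_k)$, then with absolute constants
\[
\varphi^*_k(\alpha)=\Theta\Bigl(\min\Bigl\{k(1-\alpha),\ \frac1{\ln(e/(1-\alpha))}\Bigr\}\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (a) and (b) follow from Theorems~\ref{thm:cam}, \ref{thm:net} and~\ref{thm:route}. For (b), note that $1-2\tau^k$ is a smooth function of $\alpha\in(0,1)$ that vanishes at $\tN$.

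The upper bound in (c) follows from Theorem~\ref{thm:net}(c). For the lower bound, use only $k'=\min\{k,\lceil2/(1-\alpha)\rceil\}$ samples. We have $1-\theta_{k'}\le(1-\alpha)/2$, by hypothesis if $k'=k$, and by $1-\theta_{k'}\le1/k'$ otherwise. Hence $\theta_{k'}-\alpha\ge(1-\alpha)/2$, and in particular $k'\ge2$. Theorem~\ref{thm:cam} gives
\[
\frac1{\varphi^*_k(\alpha)}\le H_{k'}+\frac4{k'(1-\alpha)}\le3+\ln\frac3{1-\alpha}+\frac4{k(1-\alpha)} .\qedhere
\]
\end{proof}

By part (a), the least sufficient number of samples is
\[
\Bigl\lfloor\frac1{1-\alpha}\Bigr\rfloor+1\ \text{ for route mechanisms},\qquad
\Bigl\lfloor\frac{\ln2}{\ln(1+\sqrt{1-\alpha})}\Bigr\rfloor+1\ \text{ for network mechanisms}.
\]

\subsection{The Role of the Assumptions}
The majority assumption cannot be dropped, even if we give up proportionality. The next statement is an analogue, for any number of samples, of the impossibility results in~\cite{babaioff,ersoy,zheng}.

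\begin{proposition}\label{prop:one}
If a $k$-sample mechanism is $\SP(1)$, then on every tree all agents other than the sponsor's children have expected reward $0$.
\end{proposition}

\begin{proof}
Fix an instance on a tree and an agent $v$ with parent $i\ne s$. Let $A$ be the reward of $i$ when all samples hit $i$. Let $A'$ and $E$ be the rewards of $i$ and $v$ when all samples hit $v$. We modify the instance in three ways, each time letting $t\to\infty$.

First set $c_i=t$ and $c_v=t^2$. Agent $i$ can replace the subtree of $v$ by a fake copy that contributes nothing, so $A'\ge A$. Next set only $c_i=t$. She can replace the subtree by a fake copy and move $t$ to the copy of $v$, so $A\ge A'+E$. Hence $E=0$. Finally set only $c_v=t$. Agent $v$ can restore the original instance by contributing less, so her original expected reward is at most $E=0$.
\end{proof}

A sponsor may know how much work was done without knowing who did it. This does not change the thresholds.

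\begin{proposition}\label{prop:total}
Theorems~\ref{thm:net}, \ref{thm:route} and~\ref{thm:main} remain true if mechanisms also see the total contribution $C$.
\end{proposition}

\begin{proof}
Every abelian group has an invariant mean~\cite{day}. So there is a positive linear functional $L$ on the bounded functions of $t\in(0,\infty)$ with $L(1)=1$, whose value is unchanged when $t$ is replaced by a positive multiple of $t$. Suppose that a mechanism pays $r_i(\omega,C)$ when it sees $\omega$ and $C$. Define $\bar r_i(\omega)=L\bigl(t\mapsto r_i(\omega,t)\bigr)$. This is an anonymous, individually rational and budget feasible mechanism that does not use $C$.

Let $tI$ be the instance $I$ with all contributions multiplied by $t$. The distribution of $\omega$ has finite support and is the same for all $t$. Hence the expected rewards under $\bar r$ are $\bar U_i(I)=L\bigl(t\mapsto U_i(tI)\bigr)$. An attack from $I$ to $I'$ scales to an attack from $tI$ to $tI'$, with the same controlled share. So $\bar r$ inherits $\SP(\alpha)$, and it inherits $\varphi$-proportionality at every depth. The impossibility bounds therefore apply to the original mechanism, and CAM remains available.
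\end{proof}

CAM may leave part of the budget unspent. A sponsor who can authenticate her own children can spend all of it.

\begin{proposition}\label{prop:bb}
Suppose that the sponsor has $m\ge2$ children and that attacks cannot copy or remove her edges. If $\alpha<\tN$, then some $k$-sample network mechanism always pays exactly $B$, is strictly $\SP(\alpha)$, and is $\frac1{2(H_k+\lambda)}$-proportional, with $\lambda$ as in Theorem~\ref{thm:cam}.
\end{proposition}

\begin{proof}
Give $1/m$ to each child of $s$, and run the network version of CAM with budget $1/2$. Charge each awarded prize in equal parts to those children of $s$ who do not dominate its winner. There are at least $m-1$ of them, so nobody is charged more than $1/(2m-2)\le1/m$. The rewards therefore sum to $1$, and everyone receives at least her prizes.

It remains to show that an attack by a child $i$ of $s$ does not lower her expected charge. In $I$, she is charged for prize $j$ exactly when the first $j$ samples all lie in $D(z)$ for some child $z\ne i$ of $s$ in the dominator tree. The set $D(z)$ is disjoint from $D(i)$. So in $I'$ its members are still active, are dominated by $z$ and by no member of $\nu$, and are at least as likely to be sampled. On the same event, the prize is still awarded and $i$ is still charged. The number of payers does not grow: it was $m$ unless $z$ is a child of $s$ in $G$, in which case it remains $m-1$.
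\end{proof}

\section{Conclusion}\label{sec:conc}
We determined how many samples of the work a sponsor needs in order to pay a fixed fraction of proportional rewards and to be Sybil-proof for all agents who control at most a share $\alpha$. One sample is never enough, two are enough when $\alpha<1/2$, and the Common Ancestor Mechanism attains the exact threshold for every $k$, with or without a view of the network.

Our guarantee concerns a single agent who acts before the samples are drawn, and it does not make the truthful equilibrium unique. A blockchain implementation would need routes to be committed before the first sample is revealed. It remains open what is possible when agents can react between samples or collude, and what the exact value of $\varphi^*_k(\alpha)$ is.

\end{document}
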